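# Bayesian Density Estimation by Normal Mixtures with an Unknown Number of Components — the exact rate exponent under a hierarchical prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephens (2000) fitted multivariate normal mixtures with an unknown number of components, using a hierarchical Wishart prior scaled by the range of the data, and observed that the density estimates depend little on the prior. We determine how fast such posteriors converge. The dimension is fixed, the Poisson prior on the number of components is untruncated, and the Wishart hyperprior is proper. The true density need only have a moment of positive order and lie in $L^{1+\delta}$ for some $\delta>0$.

We prove an oracle inequality and a converse: either the squared Hellinger risk is at most $n^{-1+o(1)}$, or its exponent, taken as an upper limit, is exactly that of the oracle. This exponent does not depend on the constants in the prior. It is determined by how well the density can be approximated by Bernstein polynomials with non-negative coefficients on freely chosen simplices. It follows that a single posterior is minimax, up to logarithmic factors, for log-concave densities in any fixed dimension, for univariate densities whose square root has Besov smoothness, and for classes with curved edges or unknown directions of anisotropy. For uniform data on a disc the posterior uses $n^{1/3+o(1)}$ components, and for uniform data on a square at most a power of $\log n$.

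**Keywords:** Bayesian analysis, Hierarchical prior, Log-concave density, Mixture model, Nonlinear approximation, Oracle inequality, Posterior contraction

## 1 Introduction

Normal mixtures are often fitted to data which nobody believes to come from a normal mixture. Richardson and Green (1997) proposed a prior for this purpose in which every component has its own variance, the variances are linked by a random scale $\beta$, and the remaining constants are set from the range of the sample. Stephens (2000) extended this prior to covariance matrices and gave a birth-death sampler for it. In his examples the predictive density changed little from one prior to another, and surplus components served mainly to absorb non-normality. This leaves open which densities the procedure estimates well, how quickly, and with how many components.

Most existing theory concerns other priors. When all components share one covariance matrix, the posterior attains nearly minimax rates over Hölder classes with light tails (Kruijer *et al.*, 2010; Shen *et al.*, 2013). For independent inverse Wishart covariances, Canale and De Blasi (2017) obtained an upper bound polynomially slower than the minimax rate, and left heavy tails open. Naulet and Rousseau (2017), for regression, and Berenfeld *et al.* (2022), for densities near a manifold, obtained better rates from specially designed "hybrid" priors. Donnet *et al.* (2018) gave general conditions for data-dependent priors. These results are upper bounds under smoothness assumptions. Oracle inequalities over unrestricted normal mixtures are known for non-Bayesian estimators (Ashtiani *et al.*, 2020; Compton and Li, 2026).

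We show that the hierarchical prior does as well as the best choice of a normal mixture, up to logarithmic factors, with no smoothness assumption at all (Theorem 3.1). We require only weak moment and integrability conditions, an untruncated Poisson prior and a proper Wishart hyperprior.

We then identify what the best normal mixture can do. Any Bernstein polynomial with non-negative coefficients, on a simplex of any shape, can be reproduced to accuracy $\varepsilon$ with a number of normal components polynomial in its degree and $\log(1/\varepsilon)$. The converse also holds (Theorem 3.2). The posterior therefore behaves as though it had been told the best simplicial mesh for the true density, and this gives its exact rate exponent (Theorem 3.4).

Gaussian approximation with coefficients of both signs is known to match wavelets (Hangelbroek and Ron, 2010) and, in the plane, curvelets (Erb *et al.*, 2019). Those constructions rely on cancellation, which a mixture cannot use. Ours relies instead on the closure of positive sums of Gaussians under multiplication.

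Section 4 gives examples. The main one is the class of log-concave densities, for which we obtain the minimax rate, up to logarithms, in every fixed dimension. To our knowledge a Bayesian procedure was previously known to do this only on the line, using a prior built for that class (Mariucci *et al.*, 2020). We also find, in an example, the polynomial rate at which the number of components grows. Its divergence under misspecification was shown by Cai *et al.* (2021). Section 5 discusses the limits of the results, and the longer proofs are in Section 6.

## 2 Mixtures, priors and approximation

### 2.1 Notation

The data $x^n=(x_1,\dots,x_n)$ are independent observations from a density $f$ on $\mathbb R^r$, where $r\ge1$ is fixed. They are modelled by

$$p_\theta(x)=\sum_{i=1}^k\pi_i\,\mathcal N_r(x;\mu_i,\Sigma_i),\qquad \theta=(k,\boldsymbol\pi,\boldsymbol\mu,\boldsymbol\Sigma).$$

We write $|A|$ for the volume of a set and $f(A)$ for $\int_Af$. The letters $c$ and $C$ denote positive constants which may change from line to line.

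For non-negative integrable $u,v$ let $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$. We use without comment the standard facts

$$H^2(u,v)\le\|u-v\|_1,\qquad H^2\Big(\sum u_i,\sum v_i\Big)\le\sum H^2(u_i,v_i),\qquad v(A)\le2u(A)+2H^2(u,v),$$

and $H(f,v/\!\int v)\le2H(f,v)$ when $f$ is a density.

### 2.2 The hierarchical prior

Let $\lambda,\gamma,h_0>0$ and $\alpha,g>(r-1)/2$. Let $R_l$ be the range of the $l$th coordinate of the data, and put $h=h_0\operatorname{diag}(R_l^{-2})$. The prior is

$$p(k)\propto\lambda^k/k!\quad(k\ge1),\qquad \boldsymbol\pi\sim\text{Dirichlet}(\gamma,\dots,\gamma),\qquad \mu_i\sim\mathcal N_r(\xi,\kappa^{-1}),$$

$$\Sigma_i^{-1}\mid\beta\sim\mathcal W_r\big(2\alpha,(2\beta)^{-1}\big),\qquad\beta\sim\mathcal W_r\big(2g,(2h)^{-1}\big),$$

with the usual conditional independence. The first of these Wishart laws has density

$$c_{r,\alpha}(\det\beta)^{\alpha}(\det V)^{\alpha-(r+1)/2}e^{-\operatorname{tr}(\beta V)}.\tag{1}$$

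We treat both of the versions considered by Stephens (2000).

1. *Fixed-$\kappa$:* $\xi$ is the vector of midranges of the data, and $\kappa=\operatorname{diag}(R_l^{-2})$.
2. *Variable-$\kappa$:* $\xi$ has a flat prior, and $\kappa\sim\mathcal W_r(\nu,(\nu I)^{-1})$ with $\nu>r-1$.

There are two departures from his specification. We do not truncate $k$ at 100. We also require the prior on $\beta$ to be proper, which admits his univariate value $g=0.2$ but not his bivariate value $g=0.3$.

Write $\Pi$ for the prior and $\Pi(\cdot\mid x^n)$ for the posterior. We study the risk

$$\mathcal R_n(f)=E_f\int H^2(f,p_\theta)\,\Pi(d\theta\mid x^n).$$

By convexity, $\mathcal R_n(f)$ also bounds the squared Hellinger risk of the predictive density.

### 2.3 Best approximation

For $\delta,B>0$, let $\mathcal F(\delta,B)$ be the set of densities satisfying

$$\int|x|^\delta f(x)\,dx\le B,\qquad\int f^{1+\delta}\le B.$$

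These classes allow jumps, zeros, algebraic poles and Cauchy tails. Let $a_k(f)$ be the infimum of $H^2(f,p)$ over normal mixtures $p$ with at most $k$ components, with no restriction on their parameters. Define

$$\rho_n(f)=\min_{k\ge1}\Big\{a_k(f)+\frac{k\log n}n\Big\},\qquad s(f)=\liminf_{k\to\infty}\frac{\log\{1/a_k(f)\}}{\log k}\in[0,\infty].$$

## 3 Determining the rate *via* approximation on simplices

### 3.1 An oracle inequality

**Theorem 3.1.** *Take either prior of Section 2.2. There is a constant $C$, depending only on $r,\delta,B$ and the constants in the prior, such that for all $f\in\mathcal F(\delta,B)$ and $n\ge C$,*

$$E_f\,\Pi\Big(H^2(f,p_\theta)>C\rho_n(f)\log^2n\ \text{ or }\ k>Cn\rho_n(f)\log n\ \Big|\ x^n\Big)\le\frac Cn,$$

*and $\mathcal R_n(f)\le C\rho_n(f)\log^2n$.*

The proof is in Section 6.1. It follows the prior mass and testing scheme of Ghosal *et al.* (2000), and rests on two observations.

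First, once $\beta$ is small, a component whose eigenvalues lie between $n^{-C}$ and $n^C$ costs only a power of $n$ in prior mass, whatever its shape and orientation.

Second, the same feature makes nearly singular components too probable to be excluded by their prior mass. We exclude them using the data. No thin slab contains more than a bounded number of observations, whereas a nearly singular component of appreciable weight predicts that one will.

### 3.2 Normal components and patches

Let $T\subset\mathbb R^r$ be a non-degenerate simplex with barycentric coordinates $b_0,\dots,b_r$. These are the affine functions with $\sum b_i=1$ and $T=\{\min_ib_i\ge0\}$. A *patch of degree $m$* is a function

$$1_T\sum_{m_0+\dots+m_r=m}c_{m_0,\dots,m_r}\,b_0^{m_0}\cdots b_r^{m_r},\qquad c_{m_0,\dots,m_r}\ge0.$$

Since $\sum b_i=1$, any polynomial in the $b_i$ with non-negative coefficients and degree at most $m$ gives such a patch.

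**Theorem 3.2.** *There is a constant $C$, depending only on $r$, such that the following hold for $0<\varepsilon\le1/2$.*

*(a) Every density which is a patch of degree $m$ is within $L^1$ distance $\varepsilon$ of a normal mixture with at most $C\{m+\log(1/\varepsilon)\}^{3r+2}$ components.*

*(b) Every normal density is within $L^1$ distance $\varepsilon$ of a patch of degree at most $C\log(1/\varepsilon)$.*

Part (a) is proved in Section 6.2. Part (b), which has a univariate precursor in Chan *et al.* (2014), follows from the next lemma. Apply it to the standard normal density on a regular simplex circumscribing a ball of radius $C\sqrt{\log(1/\varepsilon)}$, and then make an affine change of variables.

**Lemma 3.3.** *Let $Q$ be a polynomial of degree at most $d$ whose oscillation on a simplex $T$ is at most $L$. For $0<\varepsilon\le1/2$ there is a patch $P$ on $T$, of degree at most $C_{r,d}\{L+\log(1/\varepsilon)\}$, with $(1-\varepsilon)e^Q\le P\le e^Q$ on $T$.*

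*Proof.* By affine invariance and equivalence of norms, the coefficients of $Q-\min_TQ$ in the Bernstein basis of degree $d$ are at most $CL$ in absolute value. That basis sums to one. Hence $Q$ differs by a constant from a polynomial $Q_1$ with non-negative coefficients and $0\le Q_1\le CL$ on $T$.

The function $1_T\sum_{j\le N}Q_1^j/j!$ is a patch of degree $dN$. Its relative error as an approximation to $e^{Q_1}$ is a Poisson tail probability, and is at most $\exp\{(e-1)Q_1-N\}$. Take $N$ of order $L+\log(1/\varepsilon)$. □

### 3.3 The exact exponent

Let $a_k^\triangle(f)$ be the infimum of $H^2(f,G)$ over sums $G$ of at most $k$ patches of degree at most $\log^2k$. The simplices may overlap.

**Theorem 3.4.** *Let $f\in\mathcal F(\delta,B)$ for some $\delta,B>0$, take either prior of Section 2.2, and write $s=s(f)$.*

*(a) $s=\liminf_k\log\{1/a_k^\triangle(f)\}/\log k$.*

*(b) If $s=\infty$ then $\mathcal R_n(f)\le n^{-1+o(1)}$. If $s<\infty$ then*

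$$\limsup_{n\to\infty}\frac{\log\mathcal R_n(f)}{\log n}=-\frac s{1+s}.$$

*(c) Suppose that $a_k(f)=k^{-s+o(1)}$ with $0<s<\infty$. Then, in probability under the joint law of the data and a posterior draw,*

$$\frac{\log H^2(f,p_\theta)}{\log n}\to-\frac s{1+s},\qquad\frac{\log k}{\log n}\to\frac1{1+s}.$$

*Proof.* Fix $A>0$ and apply Theorem 3.2 term by term with $\varepsilon=k^{-A}$. For large $k$ this gives $a_k^\triangle\le2a_k+2k^{-A}$. It also gives $a_{k'}\le8a_k^\triangle+2k^{-A}$ whenever $k'\ge Ck(\log k)^{6r+4}$. Since $A$ is arbitrary, (a) follows.

By definition $\rho_n\le n^{-s/(1+s)+o(1)}$, where $s/(1+s)$ is read as 1 if $s=\infty$. Theorem 3.1 therefore gives all the upper bounds in (b) and (c). In particular $k\le K_n$ with probability tending to one, for some integers $K_n\le n^{1/(1+s)+o(1)}$. On that event $H^2(f,p_\theta)\ge a_{K_n}$.

For the lower bound in (b), choose $k_j\to\infty$ with $a_{k_j}=k_j^{-s+o(1)}$. Fix $0<\eta<1$ and put $n_j=\lfloor k_j^{(1+s)(1-\eta)}\rfloor$. Eventually $K_{n_j}\le k_j$, so that $\mathcal R_{n_j}\ge a_{k_j}/2$. Now let $\eta\to0$.

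In (c), the lower bound on $H^2$ follows from $H^2\ge a_{K_n}$. The lower bound on $k$ follows from $a_k\le H^2\le n^{-s/(1+s)+o(1)}$. □

The following non-asymptotic form is convenient for applications.

**Corollary 3.5.** *Fix $d$ and $A$. Let $G$ be a sum of $N\ge1$ terms, each of which is either a patch of degree at most $A\log n$, or a function $e^Q1_T$ as in Lemma 3.3 with $L\le A\log n$. Under the conditions of Theorem 3.1,*

$$\mathcal R_n(f)\le C(\log n)^{3r+5}\Big\{H^2(f,G)+\frac Nn\Big\}.$$

*Here $C$ may also depend on $d$ and $A$, but not otherwise on $G$.*

*Proof.* Normalise $G$, and apply Lemma 3.3 and Theorem 3.2(a) to each term with $\varepsilon=1/n$. This gives $\rho_n(f)\le C\{H^2(f,G)+N(\log n)^{3r+3}/n\}$. □

## 4 Examples

In this section $\lesssim$ means "at most, up to a constant times a power of $\log n$". Either prior of Section 2.2 may be used, and it is not adjusted to the example.

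### 4.1 Example 1: Irregular univariate densities

Let $r=1$, and let $S$ be a piecewise polynomial of degree $d$ on $N$ arbitrary bounded intervals. Cut each interval at the real parts of the roots $z_j$ of its polynomial. On each resulting piece

$$S^2(x)=c\prod_j\{|x-\operatorname{Re}z_j|^2+(\operatorname{Im}z_j)^2\},$$

and each $|x-\operatorname{Re}z_j|$ is affine and non-negative. Hence $S^2$ is a sum of at most $(d+1)N$ patches of degree $2d$. For $f\in\mathcal F(\delta,B)$ we obtain

$$\mathcal R_n(f)\lesssim\inf_{N,S}\big\{\|\sqrt f-S\|_2^2+N/n\big\}.$$

Suppose that $f$ is supported in $[0,1]$ and that $\sqrt f$ lies in a ball of the Besov space $B^t_{p,\infty}[0,1]$, with $t>\max(0,1/p-1/2)$. Then $\sqrt f$ is bounded in $L^q$ for some $q>2$. Moreover, for $d\ge t$, one can achieve $\|\sqrt f-S\|_2\le CN^{-t}$ (DeVore, 1998, Section 6; Birgé and Massart, 2000). Thus $\mathcal R_n(f)\lesssim n^{-2t/(2t+1)}$ uniformly over the ball, which is the minimax rate. The spatially inhomogeneous case $p<2$ is included.

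### 4.2 Example 2: Anisotropy and edges

Let $f$ be supported on $[0,1]^r$, and let $\log f$ be bounded there and Hölder of order $t_l$ in the $l$th coordinate. Write $\bar t$ for the harmonic mean of the $t_l$. Tensor product interpolation on boxes with sides of order $\sigma^{1/t_l}$ approximates $\log f$ uniformly to within $C\sigma$. There are at most $C\sigma^{-r/\bar t}$ boxes, each a union of $r!$ simplices. Corollary 3.5 gives the minimax rate

$$\mathcal R_n(f)\lesssim n^{-2\bar t/(2\bar t+r)}.$$

Rotations preserve simplices and $\mathcal F(\delta,B)$, so the same bound holds after any unknown rotation of the axes.

Now let $r\ge2$, and divide the cube by the graph of a $C^2$ function of the first $r-1$ coordinates. Suppose that on each side $\log f$ is the restriction of a function which is Hölder of order $t$ on the whole cube.

Divide the cube into cubes of side about $N^{-1/r}$. At most $CN^{1-1/r}$ of them meet the graph. Divide these into vertical columns of width about $N^{-1/(r-1)}$, and cut each column by a tangent plane to the graph. This gives at most $CN$ simplices. The volume lying between the planes and the graph is at most $CN^{-2/(r-1)}$. Local Taylor approximation of $\log f$ therefore gives $H^2(f,G)\le C(N^{-2t/r}+N^{-2/(r-1)})$, and

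$$\mathcal R_n(f)\lesssim n^{-2t/(2t+r)}+n^{-2/(r+1)}.$$

These are the minimax rates for the smooth part and for the edge respectively (Korostelev and Tsybakov, 1993).

### 4.3 Example 3: Log-concave groups

A natural model for a non-normal group is an arbitrary log-concave density.

**Theorem 4.1.** *Let $f$ be a log-concave density on $\mathbb R^r$, let $0<\varepsilon\le1/2$, and put $L=\log(1/\varepsilon)$. There is a function $G=\sum_{i\le N}e^{Q_i}1_{T_i}$, with each $Q_i$ affine and of oscillation at most $CL$ on the simplex $T_i$, such that*

$$H^2(f,G)\le CL^{r+1}\varepsilon,\qquad N\le CL^{r/2+1}\varepsilon^{-\max\{1/4,\,(r-1)/2\}}.$$

*The constant $C$ depends only on $r$.*

The proof is in Section 6.3. Related simplicial approximations of convex regression functions were used by Kur and Putterman (2022). By Corollary 3.5, uniformly over the log-concave densities in $\mathcal F(\delta,B)$,

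$$\mathcal R_n(f)\lesssim\begin{cases}n^{-4/5},&r=1,\\ n^{-2/(r+1)},&r\ge2.\end{cases}$$

Every log-concave density belongs to some $\mathcal F(\delta,B)$. These rates match the minimax lower bounds of Kim and Samworth (2016). They are the rates attained, up to logarithms, by the maximum likelihood estimator which assumes log-concavity (Kim and Samworth, 2016; Kur *et al.*, 2019). By subadditivity of $H^2$, they hold equally for mixtures of any fixed number of log-concave groups, however much these overlap.

### 4.4 Example 4: A polytope and a ball

Let $r\ge2$. If $f$ is uniform on a polytope we may take $G=f$. Then $\mathcal R_n(f)\lesssim1/n$, and the posterior concentrates on $k\le C(\log n)^{3r+4}$. A curved boundary behaves quite differently.

**Proposition 4.2.** *If $f$ is uniform on the unit ball $U\subset\mathbb R^r$, $r\ge2$, then $a_k(f)=k^{-2/(r-1)+o(1)}$. Hence a posterior draw has $n^{(r-1)/(r+1)+o(1)}$ components and squared Hellinger error $n^{-2/(r+1)+o(1)}$, in the sense of Theorem 3.4(c).*

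*Proof.* The upper bound on $a_k$ follows from Theorem 4.1, Lemma 3.3 and Theorem 3.2(a).

For the lower bound let $p$ have $k$ components, with $k$ large. Put $L=10\log k$, $t=c_1L^{-2}k^{-2/(r-1)}$ and $S=\{1-t<|x|\le1\}$. Consider a component $\phi$ with mean $\mu$, largest eigenvalue $\sigma^2$ and corresponding unit eigenvector $u$.

Suppose that $\sigma^2\ge2tL$, and let $v=\sqrt{2t}\,u$. For $x\in S$ we have $|x+v|^2+|x-v|^2>2$, so one of $x\pm v$ lies outside $U$. Also $\phi(x\pm v)\ge e^{-2}\phi(x)$ whenever $|u\cdot(x-\mu)|\le\sigma\sqrt L$. Therefore $\phi(S)\le2e^2\phi(U^c)+2k^{-5}$.

Suppose instead that $\sigma^2<2tL$. Then all but $2rk^{-5}$ of the mass of $\phi$ lies in a ball of radius $L\sqrt{2rt}$. This ball meets $S$ in volume at most $Ct(L\sqrt t)^{r-1}$.

Remove all such balls from $S$, leaving $S'$. If $c_1$ is small then $f(S')\ge ct$. Since $p(U^c)\le H^2(f,p)$,

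$$ct\le2p(S')+2H^2(f,p)\le CH^2(f,p)+Ck^{-5}.$$

Hence $H^2(f,p)\ge ct$ for large $k$. □

## 5 Discussion

### 5.1 Sensitivity to the prior

Theorem 3.4 gives an asymptotic counterpart to the robustness observed by Stephens (2000). The exponent is the same for the Fixed-$\kappa$ and Variable-$\kappa$ priors, and for all admissible $\lambda,\gamma,\alpha,g,h_0,\nu$. It is also unchanged by invertible affine maps of the data, although the priors are not. In the setting of part (c), these choices affect $k$ only through a factor $n^{o(1)}$, which may of course be important in small samples.

Example 4 shows how little $k$ need say about the number of groups. A square and a disc are each a single convex group, yet the numbers of components they receive differ by a power of $n$.

### 5.2 Limitations

We have not tried to optimise the powers of $\log n$, and the constants depend on the dimension. The lower bounds in Theorem 3.4 concern posterior draws, and for a particular $f$ the predictive density might converge faster. The hyperprior is needed in our proof, because for fixed $\beta$ the density (1) is exponentially small at narrow components. Finally, all the results concern the exact posterior, and we make no claim about the time that a sampler needs to reach it.

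## 6 Appendix: Proofs

### 6.1 Proof of Theorem 3.1

Throughout, $n$ is large and $\rho=\rho_n(f)$. Note that $\log n\le n\rho\le3n$.

**Step 1: the sample is in general position.** Put $M=n^{3/\delta}$, and let $\mathbb B$ be the ball of radius $M$ about the origin. Markov's inequality shows that $f(\mathbb B^c)$ and $f(\{f>M\})$ are at most $Bn^{-3}$. Hölder's inequality gives $f(A)\le C|A|^{\delta'}$, where $\delta'=\delta/(1+\delta)$.

Put $w=n^{-D_0}$, and call a set $\{x:|u\cdot x-y|\le w\}$ with $|u|=1$ a *slab*. Round $u$ to precision $w/M$ and $y$ to precision $w$. This shows that the part of any slab inside $\mathbb B$ lies in one of $C(M/w)^r$ fixed sets, each of volume at most $CM^{r-1}w$.

Let $n_0=\lceil(r+1)/\delta'\rceil$. For large $D_0$, the probability that one of these sets contains $n_0$ observations is at most

$$C(M/w)^r\,n^{n_0}\,(M^{r-1}w)^{r+1}.$$

Fix $D_0$ so large that this is at most $1/n$, that every slab has $f$-probability at most $Cn^{-3}$, and that $w\le1/(2M)$.

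Let $\mathcal Q$ be a box whose side in each coordinate leaves marginal probability $2n^{-1}\log n$ in each tail. Let $\mathcal G$ be the event that:

- every $x_j$ lies in $\mathbb B$ and has $f(x_j)\le M$;
- no slab contains $n_0$ observations;
- the smallest coordinate box containing the data contains $\mathcal Q$.

Then $\Pr(\mathcal G^c)\le C/n$. On $\mathcal G$ we have $w\le R_l\le2M$ for every $l$.

Call a component *regular* if $|\mu|\le M$ and $w^2I\le\Sigma\le w^{-2}I$. Each irregular component gives probability at least $1/2$ to a set which we call its *witness*. If $\Sigma$ has an eigenvalue below $w^2$, the witness is the slab centred at $\mu$ and orthogonal to the eigenvector. Otherwise it is $\mathbb B^c$. Indeed, if $|\mu|>M$ then $\mathbb B^c$ contains a half-space with $\mu$ on its boundary, and if an eigenvalue exceeds $w^{-2}$ then $\mathbb B$ has probability at most $2Mw/\sqrt{2\pi}<1/2$.

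**Step 2: a regular oracle.** Let $k_0$ attain the minimum defining $\rho$, so that $k_0\le n\rho/\log n<n$. Choose a mixture $p$ with at most $k_0$ components and $H^2(f,p)\le\rho$.

Let $A$ be the union of $\mathcal Q^c$ and the witnesses of the irregular components of $p$. Then $f(A)\le Cn^{-1}\log n$. Any component which is irregular, or has its mean outside $\mathcal Q$, gives $A$ probability at least $1/2$. The total weight of these components is therefore at most $2p(A)\le C\rho$.

Let $\mu_0\in\mathcal Q$ be a vector of marginal medians of $f$, so that $|\mu_0|\le C$. Replace all these components by $\mathcal N_r(\mu_0,M^2I)$, and then mix in this same component with weight $1/n$. The result is a mixture $p^*$ of $k^*\le k_0+1$ regular components, with means in $\mathcal Q$, such that

$$H_*^2:=H^2(f,p^*)\le C\rho,\qquad p^*\ge n^{-C}\ \text{ on }\mathbb B.$$

**Step 3: the denominator.** Let $\mathcal U$ be the set of $\theta$ with $k^*$ components such that, for all $i$,

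$$\pi_i\ge(1-n^{-1})\pi_i^*+(2nk^*)^{-1},\qquad|\mu_i-\mu_i^*|\le\eta,\qquad\|\Sigma_i^{-1}-(\Sigma_i^*)^{-1}\|\le\eta.$$

For $x\in\mathbb B$, the logarithm of a normal density is $n^C$-Lipschitz in $(\mu,\Sigma^{-1})$ within distance $w^2/2$ of regular values. Take $\eta$ to be a sufficiently large negative power of $n$. Then $p_\theta\ge e^{-3/n}p^*$ on $\mathbb B$ for every $\theta\in\mathcal U$.

We claim that on $\mathcal G$

$$\Pi(\mathcal U)\ge n^{-Ck^*}\ge e^{-Cn\rho}.\tag{2}$$

There are four factors to check.

- The prior probability of $k^*$ is at least $n^{-Ck^*}$.
- The permitted weights form a simplex of relative volume $(2n)^{1-k^*}$, on which every $\pi_i\ge1/(2n^2)$. Its Dirichlet probability is at least $n^{-Ck^*}$.
- Under the Fixed-$\kappa$ prior the permitted means satisfy $|\mu_{il}-\xi_l|\le R_l$, so each has prior density at least $cM^{-r}$. The same density bound holds under the Variable-$\kappa$ prior when $|\xi|\le1$ and $M^{-2}I\le\kappa\le2M^{-2}I$. That set of hyperparameters has prior mass at least $n^{-C}$.
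- On the set $w^2I\le\beta\le2w^2I$ we have $\operatorname{tr}(h\beta)\le C$. Also $\det h\ge n^{-C}$, so this set has prior mass at least $n^{-C}$. For such $\beta$ the permitted precisions satisfy $\operatorname{tr}(\beta\Sigma_i^{-1})\le4r$. By (1), each has conditional density at least $n^{-C}$.

This proves (2).

Next put $y=f/p^*$ and $z=\min(\sqrt y,2)$. Then $E_f(1/z)\ge1-H_*^2/2$. Treating $y\le4$ and $y>4$ separately gives

$$f\,(z-1)^2/z\le2(\sqrt f-\sqrt{p^*})^2.$$

Since $z=2-1/z+(z-1)^2/z$, it follows that $E_fz\le1+5H_*^2/2$. Also $f(\{y>4\})\le4H_*^2$.

Let $Y$ be the number of observations with $y(x_j)>4$. Apply Markov's inequality to $\prod_jz(x_j)$ and to $2^Y$. With probability at least $1-2/n$, both $\sum_j\log z(x_j)$ and $Y$ are at most $Cn\rho$. On $\mathcal G$ every $y(x_j)$ is at most $n^C$, and so

$$\sum_j\log y(x_j)\le2\sum_j\log z(x_j)+CY\log n\le Cn\rho\log n.$$

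Together with (2) this shows that, for some $C_1\ge1$ and with probability at least $1-C/n$,

$$\int\prod_j\frac{p_\theta(x_j)}{f(x_j)}\,\Pi(d\theta)\ge e^{-\Delta},\qquad\Delta=C_1n\rho\log n.\tag{3}$$

**Step 4: removing the data from the prior.** On $\mathcal G$, let $R_l'$ be the power of two in $[2R_l,4R_l)$. For the Fixed-$\kappa$ prior, also round each $\xi_l$ to a nearest multiple $\xi_l'$ of $w$. There are at most $n^C$ possible rounded values.

The $\mathcal N(\xi_l,R_l^2)$ density is at most $4e^{1/4}<6$ times the $\mathcal N(\xi_l',R_l'^2)$ density. The matrix $h'$ formed from the $R'_l$ satisfies $h'\le h\le16h'$, so the density of $\beta$ is at most $16^{rg}$ times its rounded version.

Let $\bar\Pi$ be the sum of all the rounded priors, multiplied by the function $16^{rg}6^{rk}$. This measure does not depend on the data, and $\Pi\le\bar\Pi$ on $\mathcal G$.

Put $\tilde\Pi(d\theta)=p_\theta(\mathbb B)\,\bar\Pi(d\theta)$. Its mass on mixtures with $k$ components is at most $n^C(6^r\lambda)^k/k!$. For the Fixed-$\kappa$ prior this is immediate. For the Variable-$\kappa$ prior it holds because the integral of $p_\theta(\mathbb B)$ over $\xi$, with the differences $\mu_i-\xi$ held fixed, equals $|\mathbb B|$. Consequently

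$$\tilde\Pi(k>K)\le n^Ce^{-K}\qquad(K\ge0).\tag{4}$$

The same rounding and integration, with countably many balls and rounded values, show that the posterior is almost surely proper.

**Step 5: the numerator.** Put $K=\lceil2\Delta\rceil$ and $\varepsilon^2=C_2Kn^{-1}\log n$, with $C_2$ large. Let $W(\theta)$ be the total weight of the irregular components of $\theta$. It suffices to bound the posterior probability of the union of

$$\Theta_1=\{k>K\},\qquad\Theta_2=\{k\le K,\ W>\varepsilon^2\},$$

$$\Theta_3=\{k\le K,\ W\le\varepsilon^2,\ H(f,p_\theta)>9\varepsilon\}.$$

For $\theta\in\Theta_2$ let $A_\theta$ be the union of its witnesses, so that $p_\theta(A_\theta)\ge\varepsilon^2/2$. On $\mathcal G$ at most $n_0K$ of $x_2,\dots,x_n$ lie in $A_\theta$. Under $p_\theta$ this has probability at most $\exp(n_0K-n\varepsilon^2/4)\le e^{-K}$.

For $\Theta_3$ we use the tests of Le Cam and Birgé (Ghosal and van der Vaart, 2017, Appendix D). For any density $q$ there is a test of $f$ against $\{p:H(p,q)<H(f,q)/2\}$, based on $x_2,\dots,x_n$, whose two error probabilities are at most $\exp\{-cnH^2(f,q)\}$. Here $c$ is an absolute constant.

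Regular components are $n^C$-Lipschitz in $L^1$ as functions of their parameters. Mixtures of at most $K$ of them therefore have a Hellinger net of radius $n^{-1/2}\le\varepsilon$ and size at most $n^{CK}$.

For $\theta\in\Theta_3$, replacing the irregular components by $\mathcal N_r(0,I)$ moves $p_\theta$ by at most $\sqrt2\,\varepsilon$. So $p_\theta$ is within $3\varepsilon$ of a net point $q$ with $H(f,q)>6\varepsilon$. Let $\psi$ be the maximum of the tests for all such net points. For large $C_2$ we have $E_f\psi\le1/n$, and $E_{p_\theta}(1-\psi)\le e^{-K}$ on $\Theta_3$.

On $\mathcal G$ the unused observation $x_1$ lies in $\mathbb B$, which contributes a factor $p_\theta(\mathbb B)$. Fubini's theorem and (4) now give

$$E_f\Big[1_{\mathcal G}(1-\psi)\int_{\Theta_1\cup\Theta_2\cup\Theta_3}\prod_j\frac{p_\theta(x_j)}{f(x_j)}\,\Pi(d\theta)\Big]\le\tilde\Pi(\Theta_1)+e^{-K}\tilde\Pi(\Theta_2\cup\Theta_3)\le n^Ce^{-K}.$$

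By (3), the expected posterior probability of the union is at most $C/n+n^Ce^{\Delta-K}$. This is at most $C/n$, because $K-\Delta\ge\log^2n$. Finally $K\le Cn\rho\log n$ and $\varepsilon^2\le C\rho\log^2n$. The bound on $\mathcal R_n$ follows because $H^2\le2$. □

### 6.2 Proof of Theorem 3.2(a)

We first approximate a one-sided power by Gaussians on geometrically decreasing scales, much as powers are approximated by exponential sums (Beylkin and Monzón, 2005). The discretisation is by moment matching, as in Ghosal and van der Vaart (2001).

**Lemma 6.1.** *Let $0\le q\le m$ and $J\ge m+2$ be integers. There is a non-negative combination $G_q$ of at most $CJ^2$ univariate normal densities such that*

1. *$|G_q(t)-t^q|\le2^{-J}$ for $2^{1-J}\le t\le1$;*
2. *$G_q\le2$ on $[0,1]$, and $G_q\le3^{m+1}$ everywhere;*
3. *$G_q(t)\le2^{-J}e^t$ for $t\le0$.*

*Proof.* Let $\Lambda=C_0J$ and $\phi_\sigma(t)=\exp\{-\Lambda(t/\sigma-1)^2\}$. On $[2^{-J},2]$ define the measure $\omega(d\sigma)=Z^{-1}\sigma^{q-1}d\sigma$, where

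$$Z=\int_{1/2}^{3/2}v^{-q-1}e^{-\Lambda(v-1)^2}dv\ge e^{-1}\Lambda^{-1/2}.$$

Its total mass $\|\omega\|$ is at most $e\sqrt\Lambda\,2^q(J+1)$. We can therefore fix the absolute constant $C_0\ge2$ so that $3\|\omega\|e^{-\Lambda/4}\le2^{-J}$.

Consider $\int\phi_\sigma(t)\,\omega(d\sigma)$ for $t>0$. The substitution $v=t/\sigma$ shows that the range $2t/3\le\sigma\le2t$ contributes at most $t^q$. It contributes exactly $t^q$ if $2^{1-J}\le t\le1$, and nothing if $t>3$. All other $\sigma$ together contribute at most $\|\omega\|e^{-\Lambda/4}$.

Put $N=\lceil9e^2\Lambda\rceil$. On each of the $J+1$ dyadic intervals $[\tau,2\tau]$, replace $\omega$ by a positive measure with at most $2N+2$ atoms and the same integrals of $1,\sigma^{-1},\dots,\sigma^{-2N}$. Carathéodory's theorem permits this. Let $G_q$ be the resulting finite sum.

If $0\le t\le4\tau$ then $y=\Lambda(t/\sigma-1)^2\le9\Lambda$ on that interval. The Taylor polynomial of $e^{-y}$ of degree $N$ then has error at most $e^{-N}$, and it is a polynomial of degree at most $2N$ in $1/\sigma$. If $t>4\tau$ then $\phi_\sigma(t)\le e^{-\Lambda}$ throughout the interval. The replacements therefore change the integral by at most $2\|\omega\|e^{-\Lambda}$ for every $t\ge0$.

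This proves 1, and 2 for $t>0$. For $t\le0$ we have $\phi_\sigma(t)\le\exp\{-\Lambda(1+|t|/2)^2\}\le e^{-\Lambda}e^t$, which proves 3 and the rest of 2. □

*Proof of Theorem 3.2(a).* By affine invariance let $T$ be the standard simplex. The given density is a convex combination of at most $(m+1)^r$ normalised monomials. Consider one of them, $P=1_T\prod_ib_i^{m_i}$. All the $b_i$ exceed $1/(2r+2)$ on a fixed fraction of $T$, so $\int P\ge e^{-C(m+1)}$. Put

$$\tilde P(x)=\prod_{i=0}^rG_{m_i}\big(b_i(x)\big).$$

Expanding the product gives at most $CJ^{2r+2}$ terms. Each is a non-negative multiple of a non-degenerate normal density, because the gradients of the $b_i$ span $\mathbb R^r$.

Where $\min_ib_i\ge2^{1-J}$ we have $|\tilde P-P|\le C2^{-J}$. The rest of $T$ has volume at most $C2^{-J}$, and both functions are at most $2^{r+1}$ there. Outside $T$,

$$\tilde P\le3^{r(m+1)}2^{-J}\exp\big(\min_ib_i\big),$$

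and the last factor is integrable over $\mathbb R^r$. Hence $\|\tilde P-P\|_1\le C3^{rm}2^{-J}$.

For a suitable $J$ of order $m+\log(1/\varepsilon)$ this is at most $\frac\varepsilon2\int P$. The normalised versions of $\tilde P$ and $P$ are then within $\varepsilon$ of each other. Summing over the monomials completes the proof. □

### 6.3 Proof of Theorem 4.1

The mesh is read off from the covariance matrices of an exponential family. The use of such families in convex geometry is taken from Klartag (2006) and Bubeck and Eldan (2019).

We need two standard facts about a log-concave density $q$ on $\mathbb R^r$ with mean zero and identity covariance (Lovász and Vempala, 2007, Section 5). The constants depend only on $r$.

- (F1) $\sup q\le Cq(y)$ whenever $|y|\le1/9$.
- (F2) The fourth moments of $q$ are at most $C$.

**Step 1: normalisation.** At the cost of changing constants, we may take $\varepsilon=2^{-J}$ and redefine $L=2J$. Take $f$ upper semicontinuous, and write $f=f_{\max}e^{-\varphi}$ with $\varphi$ convex and $\min\varphi=\varphi(x^*)=0$. Let $D=\{\varphi\le L\}$. By John's theorem and affine invariance, we may assume that $D$ contains the unit ball about the origin and lies in the concentric ball of radius $r$.

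Integrating the inequality $f((x+x^*)/2)\ge f_{\max}e^{-\varphi(x)/2}$ gives $f_{\max}\int e^{-\varphi/2}\le2^r$. Also $\varphi\le1$ on $x^*+(D-x^*)/L$. These two facts give

$$f(D^c)\le2^r\varepsilon,\qquad f_{\max}\le CL^r.\tag{5}$$

Put $D_j=(1-2^{-j})D$ for $j\ge1$, and $D_j=\emptyset$ for $j\le0$. Then $|D\setminus D_j|\le C2^{-j}$. For $x\in D_j$, the balls about $x$ of radii $2^{-j}$ and $2^{-j-1}$ lie in $D$ and $D_{j+1}$ respectively. In particular the subgradients of $\varphi$ on $D_j$ have norm at most $2^jL$.

Let $\varphi_j$ be the supremum of the affine functions which support $\varphi$ at points of $D_j$. It is convex and $2^jL$-Lipschitz on $\mathbb R^r$, and it equals $\varphi$ on $D_j$. Define

$$\eta_j=(2^j\varepsilon)^{1/2},\qquad\Psi=\sum_{i=1}^{J+1}\varphi_i/\eta_i.$$

On $D_j$ the function $\varphi_i$ is $2^{\min(i,j)}L$-Lipschitz. Hence $\Psi$ is $\Lambda_j$-Lipschitz there, with $\Lambda_j=CL(2^j/\varepsilon)^{1/2}$.

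**Step 2: a slowly varying family of ellipsoids.** Consider the log-concave densities $q_\zeta(z)\propto e^{\zeta\cdot z-\Psi(z)}1_D(z)$. As for any exponential family supported on a convex body, the mean map is a diffeomorphism from $\mathbb R^r$ onto the interior of $D$. Its inverse $x\mapsto\zeta(x)$ has derivative $V_x^{-1}$, where $V_x$ is the covariance of $q_{\zeta(x)}$. Put

$$\|u\|_x^2=u^TV_x^{-1}u,\qquad E_x(t)=\{y:\|y-x\|_x\le t\}.$$

Let $Z$ be a centred draw from $q_{\zeta(x)}$. The derivative of $u^TV_xu$ as $x$ moves in direction $v$ is $E\{(u\cdot Z)^2(V_x^{-1}v\cdot Z)\}$. By (F2) and the Cauchy–Schwarz inequality, this is at most $C\|v\|_x\,u^TV_xu$ in absolute value.

Integrate this bound along a segment from $x$, for as long as the covariance stays within a factor 4 of $V_x$. Together with (F1), this yields a constant $c_0>0$ such that $E_x(c_0)$ lies in the interior of $D$ and

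$$\tfrac12\|u\|_x\le\|u\|_y\le2\|u\|_x\qquad\text{for }y\in E_x(c_0),\tag{6}$$

$$\Psi(z)-\zeta(x)\cdot z\ \text{ has oscillation at most }C\text{ on }E_x(c_0).\tag{7}$$

Let $x\in D_j$ with $j\le J+1$, and write $\zeta=\zeta(x)$. If $\zeta\ne0$, apply the bound $q_\zeta(z)\le Cq_\zeta(x)$ from (F1) at $z=x+2^{-j-1}\zeta/|\zeta|$. This gives

$$|\zeta|\le C2^j+\Lambda_{j+1}\le C\Lambda_j.$$

By a change of variables, $\int_{D_j}(\det V_x)^{-1}dx\le C\Lambda_j^r$. The Cauchy–Schwarz inequality on each shell $D_j\setminus D_{j-1}$ now gives

$$\int_{D_{J+1}}(\det V_x)^{-1/2}dx\le C\sum_{j=1}^{J+1}2^{-j/2}\Lambda_j^{r/2}\le CL^{r/2}\varepsilon^{-r/4}\sum_{j=1}^{J+1}2^{j(r-2)/4}.\tag{8}$$

The right side is at most $CL^{r/2+1}\varepsilon^{-\max\{1/4,(r-1)/2\}}$.

**Step 3: the mesh.** Let $\tau(x)$ be one minus the gauge of $D$ at $x$. It is concave and non-negative on $D$, and $D_j=\{\tau\ge2^{-j}\}$ for $j\ge1$. If $\|u\|_x\le c_0/2$ then $x\pm2u\in D$, and so $\tau(x)/2\le\tau(x+u)\le2\tau(x)$. Thus

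$$x\in D_j\setminus D_{j-1}\quad\Longrightarrow\quad E_x(c_0/2)\subset D_{j+1}\setminus D_{j-2}.\tag{9}$$

Put $a=c_0/(10\sqrt r)$, and choose a maximal disjoint family of ellipsoids $E_{y_i}(a)$ with centres $y_i\in D_J$. By (6) and (9), each contributes at least a positive constant to the integral in (8). Their number is therefore at most a constant times that integral.

If two ellipsoids $E_x(c_0)$ and $E_y(c_0)$ meet, their norms agree to within a factor 4, by (6). By maximality the ellipsoids $E_{y_i}(5a)$ therefore cover $D_J$. Choose parallelepipeds $P_i$, symmetric about $y_i$, with

$$E_{y_i}(5a)\subset P_i\subset E_{y_i}(c_0/2).$$

Each $P_i$ meets at most $C$ of the others. Indeed the disjoint ellipsoids belonging to its neighbours have volumes comparable to $|P_i|$, and all lie in $E_{y_i}(C)$.

Each set $P_i'=P_i\setminus\bigcup_{i'<i}P_{i'}$ is thus cut out by a bounded number of hyperplanes. Up to a null set it is a disjoint union of at most $C$ simplices. This gives the required bound on $N$.

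**Step 4: the error.** Let $y_i\in D_j\setminus D_{j-1}$ and $y_i\pm u\in P_i$. By (7),

$$\Psi(y_i+u)+\Psi(y_i-u)-2\Psi(y_i)\le C.$$

Every summand of $\Psi$ is convex, and $\varphi_{j+1}=\varphi$ on $P_i$ by (9). The corresponding second difference of $\varphi$ is therefore at most $C\eta_j$. If $\ell_i$ is an affine function supporting $\varphi$ at $y_i$, it follows that

$$0\le\varphi-\ell_i\le C\eta_j\le C\quad\text{on }P_i.$$

In particular $\ell_i$ has oscillation at most $L+C$ on $P_i$.

Put $G=\sum_if_{\max}e^{-\ell_i}1_{P_i'}$. By (5) and (9),

$$H^2(f,G)\le f(D^c)+f_{\max}|D\setminus D_J|+Cf_{\max}\sum_{j=1}^J\eta_j^2\,|D\setminus D_{j-2}|\le CL^{r+1}\varepsilon.\qquad\square$$
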